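# Random Hypergraphs and Bootstrap Ergodic Theorems for a Fixed Table of Random Numbers

Claude

*Autonomous unpublished manuscript*

A bootstrap strong law holds for almost every table of resampling indices, but the exceptional tables may depend on the law of the data. We ask whether a single table serves for all stationary ergodic sequences. For resample sizes of order $n^{1/\alpha}$, we prove that almost every table serves for all such sequences with $\mathbb E|X|^\alpha<\infty$, provided that $1<\alpha<3$ in the single-sequence model of Csörgő and Wu and $1<\alpha<4$ in their model with independent rows. For resample size $n$ the same holds in the class $L\log L/\log\log L$. In both models these moment conditions are necessary even for independent data, while in a third model the statement fails for bounded data, for every $\alpha>1$. The proofs rest on the sparsity of hypergraphs that record coincidences among arbitrary translates of the rows of the table. For independent data in the two models, we also characterize the strong law for randomly rarefied averages with any exponent $\alpha>1$.

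## 1. Introduction

Let $\{X_y\}_{y=0}^\infty$ be a stationary ergodic sequence with a finite mean $\mu:=\mathbb E X$, where $X=X_0$. A *model* of Efron's bootstrap is an array $\{Z_{n,i}:n,i\ge1\}$ whose $n$th row consists of independent variables, uniformly distributed on $\{0,\dots,n-1\}$. We call a realization of the array a *table*. For resample sizes $m_n$, the bootstrap means are

$$\mu_n:=\frac1{m_n}\sum_{i=1}^{m_n}X_{Z_{n,i}} .$$

Sufficient conditions for $\mu_n\to\mu$ almost surely (a.s.) go back to Athreya [4]. Stationary ergodic data are treated in [1] and [3], uniform laws in [19], and there is a survey in [8]. Csörgő and Wu [9] obtained the first necessary conditions. For this they had to specify the joint law of the rows, and they introduced the *triangular* and *single-sequence* models

$$Z_{n,i}=\lfloor nU_{n,i}\rfloor\qquad\text{and}\qquad Z_{n,i}=\lfloor nU_i\rfloor ,$$

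where the $U$s are independent and uniform on $(0,1)$.

In all these laws the distribution of the data is chosen first. Fubini's theorem then shows that almost every table works for that distribution. A table of random numbers, however, is made once and then used for many purposes, and there are uncountably many distributions. We therefore reverse the quantifiers. Given $\{m_n\}$ and an increasing function $\phi$, call a table *good for $\phi$* if, with this table held fixed, $\mu_n\to\mu$ a.s. for **every** stationary ergodic sequence with $\mathbb E\phi(|X|)<\infty$. The law of the data may now be chosen after the table has been seen.

This changes the problem. For bounded data and $m_n=\lfloor n^{1/\alpha}\rfloor$, the usual strong law holds in every model, by Hoeffding's inequality. Yet Theorem 3.3 gives a model in which, for $\alpha>1$, almost every table fails for some sequence of zeros and ones. The rows of that model are nearly translates of each other. We call a model *transversal* if its columns $\{Z_{n,i}\}_{n\ge1}$ are independent and, for some constant $B$,

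$$\mathbb P\{Z_{n,i}-Z_{n',i}=h\}\le\frac{B}{1+|h|}\qquad\text{for all }n,n',i\text{ and all }h\in\mathbb Z. \tag{1.1}$$

Both models of [9] are transversal with $B=4$. Indeed, for $h\ne0$ the event in (1.1) requires $n\ne n'$. In the triangular model it also requires $|h|<\max(n,n')$, and has probability at most $1/\max(n,n')$. In the single-sequence model it requires $|(n-n')U_i-h|<1$, so that $|h|\le|n-n'|$, and has probability at most $2/|n-n'|$. Throughout, put

$$\alpha_0:=\begin{cases}4&\text{for the triangular model},\\ 3&\text{for any other transversal model},\end{cases}\qquad \Phi(x):=\frac{x\log(16+x)}{\log\log(16+x)} .$$

Our main result is Theorem 3.1. *In a transversal model, almost every table is good for $x^\alpha$ if $m_n\asymp n^{1/\alpha}$ and $1<\alpha<\alpha_0$, and is good for $\Phi$ if $m_n=n$.* In the two models of [9] these moment conditions are necessary even for independent data. So, in this range, neither arbitrary stationary ergodic dependence nor the use of one table costs any integrability. We prove no positive result of this kind for $\alpha\ge\alpha_0$.

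The closest results belong to ergodic theory and harmonic analysis. Bourgain [5] showed that sparse random subsequences satisfy the ergodic theorem in all systems simultaneously; see also [14], and [15, 6] for integrable functions. Those averages are nested, so a lacunary set of times suffices. Here each of the $N$ rows with $N\le n<2N$ must be controlled separately. Fourier analysis bounds the mean square error of one row by $O(m_n^{-1}\log n)$, which is not summable even for $m_n=n$. The single-sequence model is also a discrete relative of the maximal operators over dilates of random Cantor sets, which were bounded by Łaba and Pramanik [13] in dimensions above $2/3$ and by Shmerkin and Suomala [18] in dimensions above $1/2$. Their method controls the intersections of boundedly many copies of the set. When $m_n=o(\sqrt n)$, two translated rows typically do not meet at all.

We instead draw a large random sample from a hypothetical bad family of translated rows. The sample is small enough for a union bound, but large enough to generate more coincidences than the table allows. The use of a sample follows Maurey's empirical method [17]; related reductions to small subsets appear in [2] and [12]. The passage from the integers to stationary sequences is Calderón's transference [7].

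The combinatorial results are in Section 2, bootstrap means are treated in Section 3, and the rarefied averages of [9] in Section 4. Section 5 contains open questions. Within each section the results precede their proofs.

## 2. The sparsity of random hypergraphs generated by translated rows

In this section the model is transversal and $N$ is large. Put

$$V:=\{(x,n):0\le x<N,\ N\le n<2N\},\qquad Y:=\{0,\dots,3N-1\}.$$

We use the first $m$ columns of the table. For $E\subset Y$ and $v=(x,n)\in V$, let

$$H_E(v):=\#\{i\le m:x+Z_{n,i}\in E\},\qquad H_E^*(x):=\max_{N\le n<2N}H_E(x,n).$$

We write $a\lessapprox b$ if $a\le C(\log N)^Cb$. Positive constants $C$ and $c$ may depend on $B$ and on fixed exponents, but not on $N$, $m$ or the sets and functions considered.

**Theorem 2.1.** *Each of the following holds with probability $1-O(1/N)$, simultaneously for all $E\subset Y$.*

(i) *If $d\ge2$ is an integer, $q=d/(d-1)$ and $m\le N^{1/q}$, then for all but at most $Nm^{1-q}$ values of $x$,*

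$$H_E^*(x)\lessapprox|E|^{1/(q+1)}+m(|E|/N)^{1/q}.$$

(ii) *If the model is triangular and $N^{1/4}\le m\le N^{1/2}$, then for all but at most $N^{5/4}/m$ values of $x$,*

$$H_E^*(x)\lessapprox|E|^{1/4}+m(|E|/N)^{1/2}.$$

For very small sets the logarithms can be removed. This is what gives the exact moment condition in Section 3.

**Theorem 2.2.** *For each $\gamma\in(0,1)$ there are $K,\eta>0$ with the following property. If $m\le N^{1-\gamma}$, then with probability $1-O(1/N)$ every $E\subset Y$ with $|E|\le N^\eta$ satisfies $H_E^*(x)\le K$ for all but at most $N^{1-\eta}$ values of $x$.*

The third result supplies cancellation. For $f:Y\to\mathbb R$, put

$$\Delta_{n,m}f(x):=\frac1m\sum_{i=1}^mf(x+Z_{n,i})-\frac1n\sum_{y=0}^{n-1}f(x+y).$$

**Theorem 2.3.** *If $0<\varepsilon\le1/20$ and $m\ge N^{1/\alpha_0+\varepsilon}$, then*

$$\mathbb E\sup_{|f|\le1}\ \frac1N\sum_{x=0}^{N-1}\max_{N\le n<2N}|\Delta_{n,m}f(x)|\le CN^{-\varepsilon/5}.$$

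Note that the supremum is inside the expectation. In the single-sequence model it ranges over a cube with $2^{3N}$ vertices, although only $m$ random numbers are involved.

For the proofs, let $m\le N$ and split the table into independent *cells*. Each cell $j$ has a domain $V_j\subset V$ and a random map $\pi_j:V_j\to Y$.

- In the *column splitting*, the cells are the columns $i\le m$, each with domain $V$.
- In the *entry splitting*, used only for the triangular model, the cells are the pairs $(n,i)$. The domain of $(n,i)$ consists of the elements of $V$ with second coordinate $n$.

In both cases the map is $(x,n)\mapsto x+Z_{n,i}$. There are at most $N^2$ cells, each $v$ lies in exactly $m$ domains, and $\mathbb P\{\pi_j(v)=y\}\le1/N$.

A list $L=(v_1,\dots,v_\ell)$ of elements $v_a=(x_a,n_a)$ of $V$, with repetitions allowed, generates a hypergraph $\mathscr H_d(L)$ on the cells: $d$ distinct cells form an edge if their sets $\pi_j(L\cap V_j)$ have a common point. Call a column $i$ *singular* for $L$ if $x_a+Z_{n_a,i}=x_b+Z_{n_b,i}$ for some $a\ne b$. Put $Q(L):=\sum_{a\ne b}(1+|x_a-x_b|)^{-1}$.

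**Lemma 2.4.** *Fix $d\ge2$. There is an event $\mathscr E_d$ of probability $1-O(1/N)$ on which, for each available splitting and every list $L$ of any length $\ell$:*

(i) *some set of at most $C(\ell\log N+\ell^dm^dN^{1-d})$ cells meets every edge of $\mathscr H_d(L)$;*

(ii) *at most $C(\ell\log N+mQ(L))$ columns are singular for $L$.*

**Proof.** Consider a family of events, each determined by a nonempty set of cells, whose probabilities sum to at most $\Sigma$. By independence, as in the disjointness lemma of [10],

$$\mathbb P\{\text{some }t\text{ events with pairwise disjoint sets of cells occur}\}\le\Sigma^t/t!\,. \tag{2.1}$$

For the events that given $d$-sets are edges, we may take $\Sigma=3N(\ell m/N)^d$. For the events that given columns are singular, (1.1) allows $\Sigma=BmQ(L)$. With $t=\lceil e^2\Sigma+4\ell\log N\rceil$, the bound in (2.1) is at most $N^{-4\ell}$, and there are $N^{2\ell}$ lists of length $\ell$. Summing over $\ell$ proves (ii). It also proves (i), because the union of a maximal family of disjoint edges meets every edge. □

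If $m^d\le N^{d-1}$, then part (i) with $\ell=1$ shows that, on $\mathscr E_d$,

$$H_{\{y\}}(v)\le\kappa:=C\log N\qquad\text{for all }v\in V,\ y\in Y. \tag{2.2}$$

**Proof of Theorem 2.2.** Use the column splitting with $d=\lceil2/\gamma\rceil$. Call a list *separated* if $|x_a-x_b|\ge N^{1-\gamma/2}$ for $a\ne b$. For separated lists of length at most $d$, both values of $\Sigma$ above are $O(N^{-\gamma/2})$. There are $O(N^{2d})$ such lists. Hence, by (2.1), with probability $1-O(1/N)$ both bounds of Lemma 2.4 can be replaced, for all these lists, by a constant integer $t_0$. In particular, $H_{\{y\}}(v)\le t_0+d$ for all $v$ and $y$.

Let $\Pi(v):=\{\pi_i(v):i\le m\}$, and let $L=(v_1,\dots,v_d)$ be separated. If $y$ belongs to every $\Pi(v_a)$, choose columns $i_a$ with $\pi_{i_a}(v_a)=y$. Either two of them coincide, giving a singular column, or they form an edge. Thus $y\in\pi_i(L)$ for one of at most $2t_0$ fixed columns, and $|\bigcap_a\Pi(v_a)|<K_1:=2t_0d+1$.

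If $H_E(v)>K:=K_1(t_0+d)$, then $\Pi(v)$ contains a $K_1$-subset of $E$. For a given subset, a maximal separated list of such elements $v$ has fewer than $d$ members, so their first coordinates take at most $3dN^{1-\gamma/2}$ values. In all, at most $3d|E|^{K_1}N^{1-\gamma/2}$ values of $x$ have $H_E^*(x)>K$. Take $\eta=\gamma/(4K_1+4)$. □

The next lemma is the standard Fourier estimate for a single row.

**Lemma 2.5.** *With probability $1-O(1/N)$, for all $n\in[N,2N)$, all $m\le N$ and all $f:Y\to\mathbb R$,*

$$\sum_{x<N}|\Delta_{n,m}f(x)|^2\le Cm^{-1}(\log N)\|f\|_2^2 .$$

*The same holds for $m^{-1}\sum_{i\le m}g_{n,i}f(x+Z_{n,i})$, where the $g_{n,i}$ are independent symmetric signs, independent of the table.*

**Proof.** Both operators are convolutions. By Hoeffding's inequality, with the stated probability all their Fourier multipliers are $O(\sqrt{m^{-1}\log N})$ at $N^3$ equally spaced frequencies. The multipliers have derivatives of size $O(N)$, so the bound holds at every frequency. Apply Plancherel's theorem. □

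Call a nonempty set $G\subset V$ a *section* if its elements have distinct first coordinates, and write $A:=|G|$. A *reduction* deletes some elements of $G$, some cells and some points of $Y$. Given a reduction and $v\in G$, define a matrix $M_v$ by setting $M_v(j,y)=1$ if $v$, $j$ and $y$ all survive, $v\in V_j$ and $\pi_j(v)=y$, and $M_v(j,y)=0$ otherwise. Put

$$M:=\frac1A\sum_{v\in G}M_v,\qquad \chi_v(y):=\sum_jM_v(j,y),\qquad p_j(y):=M(j,y),$$

$$p:=\sum_jp_j,\qquad \sigma:=\sum_jp_j^2,\qquad\tau:=\sum_y\sigma(y).$$

The normalization $A$ is not changed by deletions, so further deletions can only decrease these quantities.

In Lemmas 2.6–2.8, the table is fixed in $\mathscr E_d$, we assume $m^d\le N^{d-1}$, and $G$ is any section. Either splitting may be used. A *sample* consists of independent uniform elements of $G$, and $\mathsf E$ denotes expectation over samples.

**Lemma 2.6.** *If $1\le k\le A/m$, then $\tau\lessapprox1/k$ after the deletion of at most $\lceil k\rceil$ cells.*

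**Proof.** In the entry splitting every $\pi_j$ is injective, so $\tau=m/A$ without any deletion.

In the column splitting the $p_j$ are probability vectors. Let $s_1\ge s_2\ge\cdots$ be their Euclidean norms. Fix $i$, put $\ell=\lceil1/s_i\rceil\le2/s_i$, and let $L$ consist of two independent samples of size $\ell$. For a column $j$ with $\|p_j\|_2\ge s_i$, let $T$ count the pairs, with one member from each sample, that have the same image under $\pi_j$. Then $w:=\mathsf ET=\ell^2\|p_j\|_2^2\ge1$, and

$$\mathsf ET^2\le w^2+2\ell^3\|p_j\|_3^3+w\le4w^2 .$$

So this column is singular with probability at least $1/4$. Since $G$ is a section, $\mathsf EQ(L)\lessapprox\ell^2/A$. Lemma 2.4(ii) now gives $i\lessapprox\ell+m\ell^2/A$, whence $s_i^2\lessapprox i^{-2}+m/(Ai)$. Sum over $\lceil k\rceil<i\le m$. □

**Lemma 2.7.** *If $1\le k\le A/m$, there is a reduction that deletes at most $A/2$ elements, $\lessapprox k$ cells and $\lessapprox k$ points, after which*

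$$\tau\lessapprox1/k\qquad\text{and}\qquad\|p\|_d^d\lessapprox S:=k^{1-d}+m^dN^{1-d}.$$

**Proof.** Begin with the reduction of Lemma 2.6. Let $\Lambda=(\log N)^a$, where $a\ge2$ is a large constant. The implied constants below do not depend on $a$.

Suppose that $\|p\|_d^d>\Lambda^2S$. The nonzero values of $p$ lie in $[1/N,\kappa]$. Hence, for some $\theta\le\kappa$, the set $E=\{\theta\le p<2\theta\}$ satisfies

$$|E|\theta^d\ge c\|p\|_d^d/\log N\ge\Lambda S. \tag{2.3}$$

We claim that we can make $p<\theta/2$ on at least half of $E$ by deleting at most $\Lambda k$ points, $\Lambda k$ cells and $2A/\log^3N$ elements. Such a step multiplies $\|p\|_d^d$ by at most $1-c/\log N$. Initially $\|p\|_d^d\le3N\kappa^d$, while $S\ge N^{1-d}$. So after $O(\log^2N)$ steps we reach $\|p\|_d^d\le\Lambda^2S$, and the lemma follows.

If $|E|\le\Lambda k$, delete $E$. Otherwise put $r=\theta|E|$, and delete the elements $v$ and cells $j$ for which

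$$\sum_{y\in E}\chi_v(y)>r\log^3N\qquad\text{and}\qquad\sum_{y\in E}p_j(y)>\frac{2r}{\Lambda k},$$

respectively. By Markov's inequality, these deletions are within the allowed numbers. All quantities now refer to the new reduction, with $E$ unchanged. Suppose, for a contradiction, that $p\ge\theta/2$ on at least half of $E$.

Put

$$\ell_0=\theta^{-1}(\Lambda k/|E|)^{1/d},\qquad\ell=\lceil\ell_0\rceil,\qquad u=\ell\theta,\qquad w=|E|u^d .$$

Then $u\le\kappa+1$ and $w\ge\Lambda k$. By (2.3), $\ell_0^d\le k/S$, so that

$$\ell\le2k\qquad\text{and}\qquad\ell^dm^dN^{1-d}\le2^dk. \tag{2.4}$$

Take $d$ independent samples of size $\ell$. Let $F_s$ be the sum of the matrices $M_v$ over the $s$th sample, and put

$$T:=\sum_{y\in E}\ \sum_{j_1,\dots,j_d\text{ distinct}}\ \prod_{s=1}^dF_s(j_s,y).$$

Since $|E|\ge\Lambda k\max\{1,(k\theta)^{-d}\}\ge\Lambda/(k\theta^2)$, we have $\tau\lessapprox|E|\theta^2/\Lambda$. Therefore, if $a$ is large,

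$$\mathsf ET\ge\ell^d\sum_{y\in E}\Big[p(y)^d-\binom d2\sigma(y)p(y)^{d-2}\Big]\ge\ell^d\big[2^{-d-1}|E|\theta^d-C\tau\theta^{d-2}\big]\ge cw .$$

Each nonzero term of $T$ gives an edge of the hypergraph generated by the combined sample. By Lemma 2.4(i) and (2.4), some set of $\lessapprox k$ cells meets all these edges. Let $T_j$ be the part of $T$ with $j_1=j$. The Cauchy–Schwarz inequality and the symmetry of the $d$ samples yield

$$w^2\lessapprox k\sum_j\mathsf ET_j^2. \tag{2.5}$$

To bound the right side, put

$$\psi(y)=\prod_{s=2}^d\sum_jF_s(j,y),\qquad b(y,y')=\frac1A\sum_{v\in G}\chi_v(y)\chi_v(y').$$

For $y,y'\in E$ we have $\ell b(y,y')\le2\kappa u$, and so

$$\mathsf E\psi(y)\psi(y')\le\big(4u^2+\ell b(y,y')\big)^{d-1}\lessapprox u^{2d-2}+u^{d-2}\ell b(y,y').$$

In particular, $\mathsf E\psi(y)^2\lessapprox u^{d-1}$. Now $T_j\le\sum_{y\in E}F_1(j,y)\psi(y)$, and each row of $M_v$ has at most one nonzero entry. Hence

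$$\sum_j\mathsf ET_j^2\le\ell\sum_{y\in E}p(y)\,\mathsf E\psi(y)^2+\ell^2\sum_j\sum_{y,y'\in E}p_j(y)p_j(y')\,\mathsf E\psi(y)\psi(y').$$

The deletions ensure that

$$\sum_j\Big(\sum_{y\in E}p_j(y)\Big)^2\le\frac{4r^2}{\Lambda k}\qquad\text{and}\qquad\sum_{y'\in E}b(y,y')\lessapprox\theta r\quad(y\in E).$$

Using $2p_j(y)p_j(y')\le p_j(y)^2+p_j(y')^2$ in the term containing $b$, we obtain

$$\sum_j\mathsf ET_j^2\lessapprox\ell ru^{d-1}+\frac{\ell^2r^2u^{2d-2}}{\Lambda k}+\ell^3u^{d-2}\theta r\tau=w+\frac{w^2}{\Lambda k}+\ell\tau w\lessapprox\frac{w^2}{\Lambda k},$$

because $\ell\tau\lessapprox1$ and $w\ge\Lambda k$. Thus (2.5) gives $\Lambda\lessapprox1$, which is false for large $a$. This proves the claim. □

We shall account for deletions in the following way. Let $|g_j|\le1$ and $|f|\le1$, and suppose that

$$\sum_{j:\,v\in V_j}g_jf(\pi_j(v))\ge r\qquad\text{for every }v\in G. \tag{2.6}$$

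Suppose also that $|G\cap V_j|\le2A/\nu$ for every cell. Consider a reduction that keeps $A'\ge A/8$ elements and deletes $k'$ cells and a set $D$ of points, with $H_D(v)\le t$ for every surviving $v$. Summing (2.6) over the survivors gives $\langle g,Mf\rangle\ge(A'/A)(r-t)-2k'/\nu$. Hence

$$r\le t+16k'/\nu+8|\langle g,Mf\rangle|. \tag{2.7}$$

**Proof of Theorem 2.1.** Let $E\ne\emptyset$. It suffices to bound $r$ whenever $H_E\ge r$ on a section $G$ whose size exceeds the stated number of exceptions. We use (2.7) with $g_j=1$ and $f=\mathbf 1_E$, so that $\langle g,Mf\rangle\le|E|^{1/q}\|p\|_d$.

(i) Apply Lemma 2.7 to the column splitting with $k=\min\{|E|^{1/(q+1)},Nm^{-q}\}$. By (2.2) we may take $t=\kappa|D|$, and we take $\nu=1$. Then

$$r\lessapprox k+|E|^{1/q}\big(k^{-1/q}+mN^{-1/q}\big),$$

which is the assertion. Note that it holds throughout $\mathscr E_d$.

(ii) Work on $\mathscr E_2$ and the event of Lemma 2.5. Call a row *heavy* if it contains more than $AN^{-1/4}$ elements of $G$. There are at most $N^{1/4}$ heavy rows. If they contain half of $G$, then Lemma 2.5 gives

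$$A\,(r-m|E|/N)_+^2\lessapprox N^{1/4}m|E|,$$

and so $r\lessapprox m(|E|/N)^{1/2}$, as $A>N^{5/4}/m$.

Otherwise replace $G$ by its part outside the heavy rows, so that we may take $\nu=N^{1/4}$ in the entry splitting. Apply Lemma 2.7 with $d=2$ and $k=\min\{|E|^{1/2},N/m^2\}$. By part (i), after deleting at most $N/m$ further elements we may take $t\lessapprox k^{1/3}+m(k/N)^{1/2}\le2k^{1/3}$. Now (2.7) gives

$$r\lessapprox k^{1/3}+kN^{-1/4}+|E|^{1/2}\big(k^{-1/2}+mN^{-1/2}\big)\lessapprox|E|^{1/4}+m(|E|/N)^{1/2}.\qquad\square$$

For Theorem 2.3 we show that $Mf$ is close to a subspace that has both a small dimension and a short description. Unmarked norms are Euclidean.

**Lemma 2.8.** *Let $d=2$ and $N/m^2\le h\le A/(8m)$. Let $k\ge h$ be an integer, and put $\lambda=m/(k\sqrt{Nh})$. There is a reduction with the following properties.*

(i) *It keeps at least $A/8$ elements, and deletes $\lessapprox k$ cells and a set $D$ of $\lessapprox h$ points. Every surviving $v$ has $H_D(v)\lessapprox h^{1/3}+m(h/N)^{1/2}$.*

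(ii) *For every $f:Y\to\mathbb R$ there are $v_1,\dots,v_{2k}\in G$ such that*

$$\widehat\Gamma:=\Big(\frac1k\sum_{a\le k}M_{v_a}\Big)\Big(\frac1k\sum_{a>k}M_{v_a}\Big)^{\!\top}$$

*has $\lessapprox k$ singular values exceeding $2\lambda$, and the span $W$ of the corresponding left singular vectors satisfies $\operatorname{dist}(Mf,W)\lessapprox\lambda^{1/2}\|f\|$.*

**Proof.** Apply Lemma 2.7 with $h$ in place of $k$. It gives

$$\tau\lessapprox1/h\le k\lambda,\qquad R:=\|p\|^2\lessapprox m^2/N=\lambda^2k^2h. \tag{2.8}$$

In this proof, $\chi_v,p_j,p,\sigma,\tau$ keep their values at this stage. Put $\rho_j=\langle p_j,p\rangle$ and $\tau_j=\langle p_j,\sigma/p\rangle$, with $0/0=0$. Then $\sum_j\rho_j=R$ and $\sum_j\tau_j=\tau$. Delete, in addition:

- the at most $A/4$ elements with $\langle\chi_v,p\rangle>4R$;
- the at most $h$ points with $p(y)^2>R/h$;
- the at most $2k$ cells with $\rho_j>R/k$ or $\tau_j>\tau/k$;
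- the at most $N/m\le A/8$ elements that are exceptional in Theorem 2.1(i) for the set $D$ of all deleted points.

This gives (i). Let $M_v$ and $M$ refer to the final reduction, let $J$ be the set of surviving cells, and put $\Gamma=MM^\top$.

Let $v_1,\dots,v_{2k}$ be a sample, and write $\widehat\Gamma=M_1M_2^\top$, where $M_1$ and $M_2$ are the two averages. For a fixed vector $z$, put $F=M^\top z$ and $\widehat F=M_2^\top z$. Then

$$(\widehat\Gamma-\Gamma)z=(M_1-M)\widehat F+M(\widehat F-F),$$

and the two terms are orthogonal under $\mathsf E$. By (2.2),

$$\mathsf E\widehat F(y)^2\le F(y)^2+\frac\kappa k\sum_{j\in J}z_j^2p_j(y).$$

Since each row of $M_v$ has at most one nonzero entry, and $F$ vanishes on $D$,

$$\mathsf E\|(M_1-M)\widehat F\|^2\le\frac1k\sum_yp(y)\,\mathsf E\widehat F(y)^2\le\frac{\sqrt{R/h}}k\|F\|^2+\frac\kappa{k^2}\sum_{j\in J}z_j^2\rho_j .$$

The $y$th column of $M$ has norm at most $\sigma(y)^{1/2}$. The Cauchy–Schwarz inequality with weights $p(y)$ therefore gives

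$$\|MM_v^\top z\|^2\le\Big(\sum_{j,y}M_v(j,y)|z_j|\sigma(y)^{1/2}\Big)^2\le4R\sum_{j,y}M_v(j,y)z_j^2\frac{\sigma(y)}{p(y)} .$$

Averaging over $v$ and dividing by $k$ bounds $\mathsf E\|M(\widehat F-F)\|^2$. Altogether,

$$\mathsf E\|(\widehat\Gamma-\Gamma)z\|^2\le\frac{\sqrt{R/h}}k\|M^\top z\|^2+\sum_{j\in J}z_j^2\Big(\frac{\kappa\rho_j}{k^2}+\frac{4R\tau_j}k\Big). \tag{2.9}$$

We use (2.9) twice. First take $z=(\Gamma+\lambda I)^{-1}Mf$. The singular value decomposition of $M$ shows that $\|z\|\le\lambda^{-1/2}\|f\|$ and $\|M^\top z\|\le\|f\|$. By (2.8) and the choice of $J$,

$$\mathsf E\|(\widehat\Gamma-\Gamma)z\|^2\lessapprox\lambda\|M^\top z\|^2+\lambda^2\|z\|^2\le2\lambda\|f\|^2 .$$

Secondly, sum (2.9) over the coordinate vectors. For the Hilbert–Schmidt norm this gives

$$\mathsf E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\lessapprox\lambda\tau+R/k^2+R\tau/k\lessapprox k\lambda^2 .$$

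Choose a sample for which both squared norms are at most three times their means.

Then $\widehat\Gamma-\Gamma$ has $\lessapprox k$ singular values exceeding $\lambda$. So has $\Gamma$, since it is positive semidefinite with trace at most $\tau\lessapprox k\lambda$. By Weyl's inequality, $\widehat\Gamma$ has $\lessapprox k$ singular values exceeding $2\lambda$. Finally,

$$Mf=\widehat\Gamma z-(\widehat\Gamma-\Gamma)z+\lambda z\qquad\text{and}\qquad\operatorname{dist}(\widehat\Gamma z,W)\le2\lambda\|z\|,$$

which proves (ii). □

**Proof of Theorem 2.3.** Put $m_0=\lceil N^{1/\alpha_0+\varepsilon}\rceil$ and $\delta=\varepsilon/2$. By dividing the columns into groups and using the triangle inequality, we may assume that $m_0\le m\le2m_0$. In particular, $m\le N^{1/2}$. Use the entry splitting for the triangular model and the column splitting otherwise.

The supremum in the theorem is a norm of a sum of independent centred terms, one for each cell. By symmetrization [16, Section 6.1], at the cost of a factor $2$ we may replace $\Delta_{n,m}f(x)$ by

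$$\frac1m\sum_{j:\,v\in V_j}g_jf(\pi_j(v)),\qquad v=(x,n),$$

where the $g_j$ are independent symmetric signs, independent of the table. This expression is bounded by $1$. Considering both $f$ and $-f$, it is therefore enough to prove the following, outside an event of probability $O(1/N)$:

$$\text{if }|f|\le1\text{ and (2.6) holds on a section with }A\ge N^{1-\delta},\text{ then }r\lessapprox mN^{-\delta/2}. \tag{2.10}$$

Fix a table in $\mathscr E_2$, and put $h=N^{1+4\delta}/m^2$. For a given $k$, a subspace $W$ from Lemma 2.8 is determined by the list $v_1,\dots,v_{2k}$, by which of its members survive, and by the deleted cells and points. So the logarithm of the number of possible subspaces is $\lessapprox k$, and each has dimension $\lessapprox k$. Let $P_W$ be the orthogonal projection onto $W$. Hoeffding's inequality and a $1/2$-net of the unit sphere of $W$ give

$$\mathbb P\{\|P_Wg\|>2t\}\le5^{\dim W}e^{-t^2/2}.$$

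Take $t^2$ equal to $k$ times a large power of $\log N$, and sum over $W$ and $k$. With probability $1-O(1/N)$ we obtain

$$\|P_Wg\|\lessapprox k^{1/2}\qquad\text{for all }k\text{ and all these subspaces }W. \tag{2.11}$$

Assume (2.11) and, in the triangular model, the signed version of Lemma 2.5.

Let $f$, $G$ and $r>0$ be as in (2.10). In the column splitting put $\nu=1$. In the entry splitting, group the rows dyadically by the number of elements of $G$ they contain. Losing a factor $O(\log N)$ in $A$, we may assume that $G$ occupies $\nu$ rows, each containing at most $2A/\nu$ elements. If $\nu\le N^{1/4}$, Lemma 2.5 gives $Ar^2\lessapprox\nu mN$, whence $r^2\lessapprox m^2N^{-\delta}$, as required. So in the entry splitting we may assume that $\nu>N^{1/4}$.

In both splittings, exactly $\nu m$ cells now have domains meeting $G$, and $\nu m^3\ge N^{1+6\delta}$. Thus $k:=\lceil\nu mN^{-\delta}\rceil\ge h$. Also $h\le A/(8m)$, since $5\delta<1/4$. Apply Lemma 2.8. The vector $Mf$ and the subspace $W$ are supported on these $\nu m$ cells, and $\|Mf\|\le2(m/\nu)^{1/2}$. Therefore

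$$|\langle g,Mf\rangle|\le\|P_Wg\|\,\|Mf\|+(\nu m)^{1/2}\operatorname{dist}(Mf,W)\lessapprox(km/\nu)^{1/2}+(\nu m\lambda N)^{1/2}.$$

As $\lambda N=m^2N^{-2\delta}/k$, both terms are $O(mN^{-\delta/2})$. The other terms of (2.7) are smaller. Indeed, $k'/\nu\lessapprox mN^{-\delta}$, and, since $h\le N^{1/2}$, we have $t\lessapprox N^{1/6}+N^{2\delta}\le mN^{-\delta}$. This proves (2.10). □

## 3. Bootstrap means from a fixed table

We write $m_n\asymp n^{1/\alpha}$ if the ratio of the two sides is bounded away from zero and infinity.

**Theorem 3.1.** *Let the model be transversal, and let $\{m_n\}$ be given.*

(i) *If $1<\alpha<\alpha_0$ and $m_n\asymp n^{1/\alpha}$, then for almost every table, $\mu_n\to\mu$ a.s. for every stationary ergodic sequence with $\mathbb E|X|^\alpha<\infty$.*

(ii) *If $m_n=n$, then for almost every table, $\mu_n\to\mu$ a.s. for every stationary ergodic sequence with $\mathbb E\Phi(|X|)<\infty$.*

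Applied to countably many indicators of half-lines, the theorem shows that the same tables give the bootstrap Glivenko–Cantelli theorem for every real stationary ergodic sequence. The converse direction is much easier, and needs no upper bound on $\alpha$.

**Theorem 3.2.** *In the triangular or the single-sequence model, let $m_n\asymp n^{1/\alpha}$ with $\alpha>1$, or let $m_n=n$. Almost every table has the following property. If the $X_y$ are independent and identically distributed and $\sup_n|\mu_n|<\infty$ a.s., then $\mathbb E|X|^\alpha<\infty$ in the first case, and $\mathbb E\Phi(|X|)<\infty$ in the second.*

By Fubini's theorem, this includes the necessity of $\mathbb E|X|^\alpha<\infty$ conjectured in [9, Section 5]. The last result shows that (1.1) cannot be omitted from Theorem 3.1(i).

**Theorem 3.3.** *There is a model with independent, identically distributed columns that has the following property. If $\alpha>1$ and $m_n=\lfloor n^{1/\alpha}\rfloor$, then for almost every table there is a stationary ergodic sequence of zeros and ones with $\limsup_n\mu_n>\mu$ a.s.*

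**Proof of Theorem 3.1.** Put $\alpha=1$ in case (ii). Let $N$ run through the powers of $2$, and let $m=\max_{N\le n<2N}m_n\asymp N^{1/\alpha}$. We first specify the tables, without reference to the data.

In case (i), Theorem 2.1 provides exponents $q<\alpha<\beta$ for which

$$H_E^*(x)\lessapprox|E|^{1/\beta}+m(|E|/N)^{1/q}\qquad\text{for all but }N^{1-c}\text{ values of }x. \tag{3.1}$$

For $\alpha<3$, use part (i) with the least $d\ge2$ such that $q<\alpha$, and put $\beta=q+1$. For $3\le\alpha<4$, use part (ii), with $q=2$ and $\beta=4$. By the Borel–Cantelli lemma, for almost every table and all large $N$, (3.1) holds for every $E\subset Y$. So does the conclusion of Theorem 2.2, with constants $K$ and $\eta$.

In both cases, choose $\varepsilon\in(0,1/20]$ with $1/\alpha>1/\alpha_0+\varepsilon$. Choose $\zeta\in(0,\varepsilon/20]$, requiring also $\alpha\zeta<\eta$ in case (i). Put

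$$\Xi_N:=\sup_{|f|\le1}\frac1N\sum_{x<N}\max_{N\le n<2N}|\Delta_{n,m_n}f(x)|.$$

Round each $m_n$ down to a multiple of $\lceil mN^{-2\zeta}\rceil$. This changes $\Xi_N$ by $O(N^{-2\zeta})$ and leaves $O(N^{2\zeta})$ different resample sizes. Theorem 2.3 gives

$$\mathbb E\,\Xi_N\le CN^{-2\zeta}+CN^{2\zeta-\varepsilon/5}\le CN^{-2\zeta}.$$

So $\sum_NN^\zeta\Xi_N<\infty$ for almost every table. Fix a table with all these properties. From now on, probabilities refer only to the data. By considering positive and negative parts, we may assume that $X\ge0$.

*Small values.* Let $f_N(y)=X_y\mathbf 1\{X_y\le N^\zeta\}$. By stationarity,

$$\mathbb E\max_n|\Delta_{n,m_n}f_N(0)|=\mathbb E\,\frac1N\sum_{x<N}\max_n|\Delta_{n,m_n}f_N(x)|\le N^\zeta\Xi_N ,$$

and the right side is summable. Birkhoff's theorem, applied to $X$ and to its truncations at fixed levels, shows that $n^{-1}\sum_{y<n}f_N(y)\to\mu$ a.s., where $N\le n<2N$. Hence

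$$\frac1{m_n}\sum_{i\le m_n}f_N(Z_{n,i})\to\mu\qquad\text{a.s.} \tag{3.2}$$

This uses only $\mathbb EX<\infty$. In particular, it proves the theorem for bounded data.

*Large values in case* (i). Let $E_u=\{y\in Y:X_y>u\}$ and $u_*=mN^{-\zeta}$. In the sums below, $u$ runs over the numbers $N^\zeta,2N^\zeta,4N^\zeta,\dots$ not exceeding $u_*$. Call $x$ *bad* if

$$\frac1m\sum_uuH^*_{E_u}(x)>\frac1{\log N}\qquad\text{or}\qquad H^*_{E_{u_*}}(x)>K .$$

With probability $1-O(\log^{-2}N)$ we have $\sum_{y\in Y}X_y^\alpha\le N\log^2N$. On this event, $|E_u|\lessapprox Nu^{-\alpha}\asymp(m/u)^\alpha$ for all $u$, and in particular $|E_{u_*}|\le N^\eta$ for large $N$. By (3.1), for all but $O(N^{1-c}\log N)$ values of $x$,

$$\frac1m\sum_uuH^*_{E_u}(x)\lessapprox\sum_u\big[(m/u)^{\alpha/\beta-1}+u^{1-\alpha/q}\big].$$

The right side is at most a negative power of $N$, because $q<\alpha<\beta$ and both $u$ and $m/u$ are at least $N^\zeta$. Together with Theorem 2.2, this shows that on the same event the proportion of bad $x$ is at most a negative power of $N$.

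By stationarity, all $x<N$ are bad with the same probability. Thus $\mathbb P\{0\text{ is bad}\}=O(\log^{-2}N)$, which is summable over the powers of $2$. So a.s., for all large $N$, the values exceeding $N^\zeta$ contribute at most

$$\frac C{\log N}+\frac{CK}m\max_{y<2N}X_y$$

to each $\mu_n$ with $N\le n<2N$. Since $\mathbb EX^\alpha<\infty$, the first Borel–Cantelli lemma gives $X_y=o(y^{1/\alpha})$ a.s. This contribution therefore tends to zero, and (i) follows from (3.2).

*Large values in case* (ii). Let $w_{n,y}=\#\{i\le n:Z_{n,i}=y\}$ and $\Psi(w)=(w!)^{1/4}$. We impose one more condition on the table:

$$\limsup_n\frac1n\sum_{y<n}\Psi(w_{n,y})\le C_0. \tag{3.3}$$

To see that almost every table satisfies it, note that the sum does not decrease when draws are added, and that a Poisson$(2n)$ number of draws is at least $n$ with probability at least $1/2$. So the probability that the sum exceeds $C_0n$ is at most $2\mathbb P\{\sum_{y<n}\Psi(\xi_y)>C_0n\}$, where the $\xi_y$ are independent Poisson$(2)$ variables. By the Hsu–Robbins theorem [11], averages of independent, identically distributed variables with finite variance converge completely. As $\mathbb E\Psi(\xi_0)^2<\infty$, these probabilities are summable for $C_0=\mathbb E\Psi(\xi_0)+1$.

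For integers $w\ge0$ and real $x\ge0$,

$$wx\le C\big(\Psi(w)+\Phi(x)\big).$$

Indeed, if $x\le(w!)^{1/8}$, then $wx\le C\Psi(w)$. Otherwise $w!<x^8$, so that $w\le C\Phi(x)/x$. Hence, by (3.3) and Birkhoff's theorem, for any $t,\delta>0$,

$$\limsup_n\frac1n\sum_{y<n}w_{n,y}X_y\mathbf 1\{X_y>t\}\le C\delta\big(C_0+\mathbb E[\Phi(X/\delta);X>t]\big)\qquad\text{a.s.}$$

Let $t\to\infty$ and then $\delta\to0$ along sequences, and use the bounded case. □

**Lemma 3.4.** *Let the $X_y$ be independent and identically distributed, and let $\{a_{n,y}\}$ be a bounded array of nonnegative numbers with finitely many nonzero entries in each row. Put $\omega_y=\sup_na_{n,y}$. If $\sup_n|\sum_ya_{n,y}X_y|<\infty$ a.s., then for some $t>0$,*

$$\sum_y\mathbb P\{\omega_y|X-X'|>t\}<\infty,$$

*where $X'$ is an independent copy of $X$.*

**Proof.** Let $\widetilde X_y$ be the symmetrized variables. For independent symmetric vectors $\xi_y$ in a normed space, Lévy's inequality [16, Proposition 2.3] states that $\mathbb P\{\max_y\|\xi_y\|>t\}\le2\mathbb P\{\|\sum_y\xi_y\|>t\}$. Apply it to $\xi_y=(a_{n,y}\widetilde X_y)_{n\le n_0}$ with the maximum norm, and let $n_0\to\infty$. For large $t$ we get $\mathbb P\{\sup_y\omega_y|\widetilde X_y|>t\}<1$. The second Borel–Cantelli lemma finishes the proof. □

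Each of our moment conditions passes from $X-X'$ to $X$, by conditioning on $X'$.

**Proof of Theorem 3.2.** We apply Lemma 3.4 with $a_{n,y}=m_n^{-1}\#\{i\le m_n:Z_{n,i}=y\}$.

Let $\alpha>1$. In the single-sequence model, $Z_{n,1}=y$ for $n=\lceil y/U_1\rceil$ and $y\ge1$. In the triangular model, $y$ is absent from all the resamples with $y<n\le2y$ with probability at most $\exp(-cy^{1/\alpha})$. So, for almost every table, $\liminf_y y^{1/\alpha}\omega_y>0$. The lemma gives $\mathbb E|X|^\alpha<\infty$.

Let $m_n=n$, and put $l_y=\lfloor\log y/(4\log\log y)\rfloor$. For each even $n\in(y,2y]$, count the occurrences of $y$ among the first $y$ entries of row $n$. For large $y$, each count is at least $l_y$ with probability at least $e^{-1}(2l_y)^{-l_y}\ge y^{-1/2}$.

In the triangular model the counts are independent. In the single-sequence model they are components of a multinomial vector, since the intervals $[y/n,(y+1)/n)$ are disjoint for these $n$. For such components, the probability that all are below $l_y$ is at most the product of the individual probabilities, by Mallows's inequality [20]. In either model this probability is at most $\exp(-cy^{1/2})$.

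Hence, for almost every table, $\omega_y\ge l_y/(2y)$ for all large $y$. Since $\Phi(2ty/l_y)=O(y)$, the lemma gives $\mathbb E\Phi(|X|)<\infty$. □

**Proof of Theorem 3.3.** Independently for each $i$, define a Markov chain by $R_{1,i}=0$, with $R_{n+1,i}=n$ with probability $1/(n+1)$ and $R_{n+1,i}=R_{n,i}$ otherwise. Then $R_{n,i}$ is uniform on $\{0,\dots,n-1\}$, and so is $Z_{n,i}:=n-1-R_{n,i}$.

Each chain is constant on $[N,2N]$ with probability $1/2$. Hence, for almost every table and all large powers $N$ of $2$, at least $m_N/3$ of the first $m_N$ chains are constant there. Fix such a table.

Let $\xi$ be Haar distributed on the $2$-adic integers, where addition of $1$ is ergodic. Let $F_N$ be the union of the residue classes $-1-R_{N,i}$ modulo $N$, for $i\le m_N$. Its measure is at most $m_N/N$. So $F=\bigcup_{N\ge N_0}F_N$ has measure less than $1/7$ if $N_0$ is large. Put $X_y=\mathbf 1_F(\xi+y)$.

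For each large $N$, choose $n\in[N,2N)$ with $\xi+n\equiv0\pmod N$. Then $X_{Z_{n,i}}=1$ for each of the constant chains above. Since $m_n\le2m_N$, we get $\mu_n\ge1/6$, whereas $\mu<1/7$. □

## 4. Rarefied averages

For $\alpha>1$, the rarefied averages of [9] are

$$a_n(\alpha):=\frac1n\sum_{i=1}^nX_{Z_{\lfloor n^\alpha\rfloor,i}} .$$

Fewer rows are now used, and for $\alpha>2$ this lowers the moment needed.

**Theorem 4.1.** *Let the model be transversal and let $1<\alpha<\alpha_0$. For almost every table, $a_n(\alpha)\to\mu$ a.s. for every stationary ergodic sequence such that $\mathbb E|X|^\alpha<\infty$ if $\alpha\le2$, or $\mathbb E|X|^\beta<\infty$ for some $\beta>2$ if $\alpha>2$.*

For independent data and $\alpha>3$, Csörgő and Wu [9, Theorem 3.1] showed that the strong law for $a_n(\alpha)$ in their two models is equivalent to $\mathbb EX^2<\infty$. They left smaller exponents open. The transition occurs at $\alpha=2$.

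**Theorem 4.2.** *In the triangular or the single-sequence model, let the $X_y$ be independent, identically distributed, integrable and independent of the table. For every $\alpha>1$,*

$$a_n(\alpha)\to\mu\ \text{ a.s.}\qquad\text{if and only if}\qquad\mathbb E|X|^{\min(\alpha,2)}<\infty .$$

**Proof of Theorem 4.1.** With $m_n=\lceil n^{1/\alpha}\rceil$ we have $a_n(\alpha)=\mu_{\lfloor n^\alpha\rfloor}$. So the case $\alpha\le2$ follows from Theorem 3.1.

Let $\alpha>2$. Fix a table as in the proof of that theorem, for which Lemma 2.5 also holds for all large powers $N$ of $2$. Assume that $X\ge0$. In view of (3.2), we need only consider $\bar f_N(y)=X_y\mathbf 1\{X_y>N^\zeta\}$, whose ordinary averages tend to zero by Birkhoff's theorem.

Only $O(N^{1/\alpha})$ rows $n\in[N,2N)$ are used. By Lemma 2.5 and stationarity, the sum over these rows satisfies

$$\mathbb E\sum_n|\Delta_{n,m_n}\bar f_N(0)|^2\le C(\log N)\,\mathbb E[X^2;X>N^\zeta]=O\big(N^{-\zeta(\beta-2)}\log N\big).$$

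This is summable over $N$, and the theorem follows. □

**Proof of Theorem 4.2.** For $\alpha\le2$, sufficiency follows from Theorem 4.1 and Fubini's theorem. For $\alpha>2$ it follows from [9, Theorem 3.2], by which $\mathbb EX^2<\infty$ implies the complete convergence of $a_n(\alpha)$ to $\mu$ in any model.

For necessity, put $\beta=\min(\alpha,2)$. Let $m$ be a large power of $2$, and let $N=\lfloor m^\alpha\rfloor$. Let $T_m$ be the number of integers $y\in[N/2,N)$ that occur among the entries $Z_{\lfloor n^\alpha\rfloor,i}$ with $m\le n<2m$ and $i\le m$.

For fixed $y$ and $i$, each of the $m$ events $\{Z_{\lfloor n^\alpha\rfloor,i}=y\}$ has probability at least $(2m)^{-\alpha}$. They are independent in the triangular model. They are disjoint in the single-sequence model, because $\lfloor n^\alpha\rfloor/y$ is bounded while the gaps between the numbers $\lfloor n^\alpha\rfloor$ tend to infinity. So each column contains $y$ with probability at least $cm^{1-\alpha}$, and $\mathbb ET_m\ge cm^\beta$.

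Removing one column lowers $T_m$ by at most $m$, and these decrements sum to at most $T_m$. The Efron–Stein inequality therefore gives $\operatorname{Var}T_m\le m\,\mathbb ET_m$. By Chebyshev's inequality, $\mathbb P\{T_m<\mathbb ET_m/2\}=O(m^{1-\beta})$, which is summable over the powers of $2$.

Thus, for almost every table and all large $m$, at least $cm^\beta$ indices $y$ receive weight at least $1/(2m)$ in some $a_n(\alpha)$. By Fubini's theorem, we may fix such a table for which $a_n(\alpha)$ converges a.s. Lemma 3.4 gives $\mathbb E\,\#\{y:\omega_y|X-X'|>t\}<\infty$, and hence $\mathbb E|X|^\beta<\infty$. □

## 5. Remarks and conjectures

Theorems 3.1 and 3.2 determine the exact moment condition for a fixed table when $\alpha<3$ in the single-sequence model, and when $\alpha<4$ in the triangular model. We conjecture that Theorem 3.1(i) holds in both models for every $\alpha>1$. For $\alpha\ge\alpha_0$ we cannot prove this even for bounded data.

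A heuristic count shows where the method stops. A sample of $\ell$ translated rows generates about $\ell^2m^2/N$ coincidences. These outweigh the cost $\ell\log N$ of the union bound only if $\ell$ exceeds $N/m^2$. On the other hand, $\ell$ must be smaller than the number of independent cells involved. That number is $m$ in the single-sequence model. In the triangular model it is at least about $m^2$, since sections occupying substantially fewer than $m$ rows are handled by Lemma 2.5. The resulting conditions are $N\ll m^3$ and $N\ll m^4$.

For rarefied averages with $2<\alpha<\alpha_0$, Theorem 4.2 shows that the exponent $2$ in Theorem 4.1 cannot be lowered in the two models. We have not proved that $\mathbb EX^2<\infty$ itself suffices for a fixed table and all stationary ergodic sequences. We conjecture that it does.
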